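\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf Dominance of the Lasso over the Dantzig Selector\\ under Cumulative Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~This paper compares the prediction risks of the Lasso and the Dantzig selector signal by signal, with no sparsity assumption and no restricted eigenvalue condition. First, for every matrix with coherence bounded away from one, every signal and every tuning parameter $\lambda$, we prove that the risk of the Dantzig selector is at least $1-C\sigma^2\|A\|^2/\lambda^2$ times that of the Lasso. If the cumulative coherence is $o(\log n)$, the best tuned Lasso is therefore asymptotically at least as good as the best tuned Dantzig selector whenever the latter has risk at most $\sigma^2n^{1-\varepsilon}$. Then we show that the order $\log n$ is the exact threshold for this dominance. Last, we show that there is no converse: just above the coherence level $1/(2s-1)$, the Lasso can have risk $O(\sigma^2s\log n)$ for all $s$-sparse signals while the Dantzig selector has loss at least $c\sigma^2n$ for every tuning parameter.

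\section{Introduction \label{s1}}

A basic task in compressed sensing and sparse regression is to estimate $Ax$ from
\begin{align}\label{model}
b=Ax+z,\qquad z\sim\mathcal{N}(0,\sigma^2I_m),
\end{align}
where $A\in\R^{m\times n}$ has $\ell_2$-normalized columns $A_1,\ldots,A_n$ and $x\in\R^n$ is unknown. Two standard estimators are the Lasso \cite{T1996},
\begin{align}\label{Lasso}
\hat x^{L}\in\arg\min_{v\in\R^n}~\lambda\|v\|_1+\tfrac12\|Av-b\|_2^2,
\end{align}
and the Dantzig selector \cite{CT2007},
\begin{align}\label{DS}
\hat x^{DS}\in\arg\min_{v\in\R^n}~\|v\|_1\quad\text{subject to}\quad\|A^*(b-Av)\|_\infty\le\lambda.
\end{align}
We write $\Ls^{L}=\|A(\hat x^{L}-x)\|_2^2$ and $\Ls^{DS}=\|A(\hat x^{DS}-x)\|_2^2$ for their prediction losses. The expectations $R^L(\lambda)$ and $R^{DS}(\lambda)$ are their risks.

The question of which estimator predicts better is as old as the Dantzig selector. Efron, Hastie and Tibshirani \cite{EHT2007} found in simulations that the Lasso does as well or better. Conditions under which the two coincide were given in \cite{MRY2007,JRL2009}. Bickel, Ritov and Tsybakov \cite{BRT2009} proved an approximate equivalence under the restricted eigenvalue condition (RE-condition): if $\hat x^L$ is $s$-sparse, then $|\Ls^{DS}-\Ls^L|=O(\sigma^2s\log n)$. Li and Chen \cite{LC2018} sought such an equivalence in terms of the following quantity of Tropp \cite{T2004}.

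\begin{definition}
The cumulative coherence function of $A$ is
$$
\mu_1(t)=\max_{|S|\le t}\ \max_{i\notin S}\ \sum_{j\in S}|\ip{A_i}{A_j}|,
$$
and $\mu=\mu_1(1)$ is the coherence. We also let $\phi(t)$ be the largest squared spectral norm of a submatrix with $t$ columns, and put $\phi=\phi(n)=\|A\|^2$. By Gershgorin's theorem,
\begin{align}\label{Gersh}
1\le\phi(t)\le1+\mu_1(t-1).
\end{align}
\end{definition}

These equivalence results leave the original question open. Their error term has the same order as the losses being compared. Their hypotheses also require both sparsity and a well-conditioned matrix. In this paper we drop both requirements, and find that the relation between the two estimators is a dominance. The results are the following.

First, for arbitrary $A$, $x$ and $\lambda$, the risk of the Lasso exceeds that of the Dantzig selector by at most $2\sigma^2$ times its degrees of freedom (Theorem \ref{Arbitrary}). Our main result, Theorem \ref{Main}, removes the additive error. If $\mu\le\mu_0<1$, then
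$$
R^{DS}(\lambda)\ \ge\ \Big(1-C\,\frac{\sigma^2\phi}{\lambda^2}\Big)R^L(\lambda)+\frac12\,\E\|A(\hat x^{DS}-\hat x^L)\|_2^2
$$
for all $x$ and all $\lambda>0$, where $C$ depends only on $\mu_0$. Since no lower bound on $\lambda$ is imposed, the two estimators can be compared at their best tuning parameters (Corollary \ref{Best}). Section \ref{s4} gives a high probability version which involves only $\mu_1(t)$ for moderate $t$.

Then in Section \ref{s5} we show that these results are sharp. A cumulative coherence of order $N$ allows the Dantzig selector to beat every Lasso by a factor $1+cN/\log n$ (Theorem \ref{DSwins}). In the other direction there is no comparison at all, even when $\mu\le(1+\varepsilon)/(2s-1)$ (Theorem \ref{DSfails}). This example also shows that \cite[Theorem 3.1]{LC2018} is not correct as stated. Last, Section \ref{s6} relates the comparison to the RE-condition.

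The closest earlier idea is due to van de Geer \cite{G2017,G2018}. She showed that the loss of the Lasso is governed by its noiseless counterpart when the largest eigenvalue is $o(\log n)$ and $\lambda$ is above the universal threshold. That work does not treat the Dantzig selector.

Throughout, $\lambda_0=\sigma\sqrt{2\log n}$ and
$$
f=Ax,\quad \xi=A^*z,\quad \Delta^L=A\hat x^L-f,\quad \Delta^{DS}=A\hat x^{DS}-f,\quad d=\Delta^{DS}-\Delta^L.
$$
If (\ref{DS}) has several solutions, $\hat x^{DS}$ is any measurable choice. We put $R^L_*=\inf_{\lambda>0}R^L(\lambda)$ and $R^{DS}_*=\inf_{\lambda>0}R^{DS}(\lambda)$. The standard normal upper tail is $\bar\Phi$. Constants $c,C>0$ may change from line to line. In all proofs we rescale so that $\sigma=1$.

\section{Prediction Loss for Arbitrary Matrices \label{s2}}

Subsection \ref{s2.1} contains the deterministic inequality behind our positive results. Subsection \ref{s2.2} combines it with an estimate of the degrees of freedom.

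\subsection{Properties of the Lasso and the Dantzig Selector \label{s2.1}}

We recall some standard facts; see \cite{TT2012}. A vector $v$ solves (\ref{Lasso}) if and only if $A^*(b-Av)\in\lambda\,\partial\|v\|_1$. Its residual $r(b)=b-Av$ is the Euclidean projection of $b$ onto
$$
\mathcal C=\{q\in\R^m:\|A^*q\|_\infty\le\lambda\}.
$$
The fit $g(b)=b-r(b)$ is the gradient of the convex function $\frac12\mathrm{dist}(b,\mathcal C)^2$. Both $r$ and $g$ are $1$-Lipschitz, and for any data $b$ with Lasso solution $v$,
\begin{align}\label{support}
\ip{q}{g(b)}\le\ip{r(b)}{g(b)}=\lambda\|v\|_1\qquad\text{for all }q\in\mathcal C.
\end{align}
If $v$ and $q$ are any vectors with $A^*q\in\lambda\,\partial\|v\|_1$, then $g(Av+q)=Av$. Hence
\begin{align}\label{prox}
\|A(\hat x^L-v)\|_2\le\|b-Av-q\|_2.
\end{align}

Let $y$ be the soft thresholded noise, $y_j=\sgn(\xi_j)(|\xi_j|-\lambda)_+$. Both estimators satisfy the constraint in (\ref{DS}), so
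\begin{align}\label{feasible}
\sgn(y_j)\ip{A_j}{\Delta}\ge|y_j|\qquad\text{for all $j$ and for }\Delta\in\{\Delta^L,\Delta^{DS}\}.
\end{align}

The feasibility of $\hat x^L$ also gives $\|\hat x^{DS}\|_1\le\|\hat x^L\|_1$. In \cite{BRT2009,LC2018} this inequality is turned into a cone constraint. We test it instead against the residual of an auxiliary Lasso, whose noise $\zeta$ we are free to design.

\begin{lemma}\label{Key}
Let $\zeta\in\R^m$, $q=r(f+\zeta)$ and $v=g(b)-g(f+\zeta)$. Then
$$
\ip{q}{d}\le\ip{r(b)-q}{g(b)}\le\ip{z-\zeta}{v}-\|v\|_2^2.
$$
In particular, with $e=g(b)-g(f)$,
\begin{align}\label{pathwise}
\Ls^{DS}\ge\Ls^L+\tfrac12\|d\|_2^2-2\ip{z}{e},\qquad\|e\|_2^2\le\ip ze .
\end{align}
\end{lemma}

\begin{proof}
We have $\ip{q}{A\hat x^{DS}}\le\lambda\|\hat x^{DS}\|_1\le\lambda\|\hat x^L\|_1=\ip{r(b)}{g(b)}$, which gives the first inequality. By (\ref{support}) for the data $f+\zeta$, $\ip{r(b)-q}{g(f+\zeta)}\le0$. Since $r(b)-q=z-\zeta-v$, the second inequality follows.

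Now take $\zeta=0$. Then $v=e$ and $\Delta^L=e-q$, so
$$
\Ls^{DS}-\Ls^L=\|d\|_2^2+2\ip{e-q}{d}\ge\tfrac12\|d\|_2^2+\tfrac12\|d+2e\|_2^2-2\ip ze .
$$
The bound on $\|e\|_2^2$ holds because $\ip{r(b)-q}{g(b)}\ge0$ by (\ref{support}).
\end{proof}

\subsection{A Risk Inequality without Assumptions \label{s2.2}}

Let $\df=\sigma^{-2}\E\ip{z}{A\hat x^L}$ be the degrees of freedom of the Lasso, and let $p=2\bar\Phi(\lambda/\sigma)$.

\begin{theorem}\label{Arbitrary}
For every $A$, $x$ and $\lambda>0$,
\begin{align}\label{dfineq}
R^{DS}(\lambda)\ge R^L(\lambda)+\tfrac12\E\|d\|_2^2-2\sigma^2\,\df .
\end{align}
If $\lambda\ge\sigma$, then with an absolute constant $C$,
\begin{align}\label{additive}
R^{DS}(\lambda)\ge\Big(1-C\frac{\sigma^2\phi}{\lambda^2}\Big)R^L(\lambda)+\tfrac12\E\|d\|_2^2-2\sigma^2np .
\end{align}
\end{theorem}

The proof needs one auxiliary lemma. It will matter in Section \ref{s3} that the coefficient of $np$ in its second estimate is exactly one.

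\begin{lemma}\label{DF}
Let $\sigma=1$ and $\lambda\ge1$. Then
$$
np\le C\lambda^2\phi R^L(\lambda)\qquad\text{and}\qquad \df\le np+C\phi R^L(\lambda)/\lambda^2 .
$$
\end{lemma}

\begin{proof}
Put $v_j=\E\ip{A_j}{\Delta^L}^2$, so that $\sum_jv_j\le\phi R^L(\lambda)$. We use the Mills ratio bound $-(\log\bar\Phi)'(t)\le t+1$ for $t\ge0$. Together with (\ref{feasible}) it gives
$$
v_j\ge\E y_j^2\ge2\lambda^{-2}\bar\Phi(\lambda+1/\lambda)\ge\exp(-3)\,\lambda^{-2}p,
$$
which proves the first estimate.

Let $F_j=\ip{A_j}{r(b)}=\xi_j-\ip{A_j}{\Delta^L}$. Tibshirani and Taylor \cite[Theorem 1]{TT2012} proved for every matrix that $\df$ is the expected rank of the columns with $|F_j|=\lambda$. Thus $\df\le\sum_jp_j$, where $p_j=\Prob(|F_j|=\lambda)$.

Let $m_j$ be a median of $F_j$. The function $F_j$ is $1$-Lipschitz in $z$, so Gaussian isoperimetry \cite{L2001} gives $p_j\le2\bar\Phi(\lambda-|m_j|)$. By Chebyshev's inequality, $\frac12\le\bar\Phi(|m_j|/2)+4v_j/m_j^2$ when $m_j\ne0$. Hence
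$$
v_j\ge c\min\{|m_j|^3,m_j^2\}.
$$

\textbf{Case I:} $|m_j|>\lambda/2$. Then $p_j\le1\le Cv_j/\lambda^2$.

\textbf{Case II:} $\exp(-\lambda^2/48)<|m_j|\le\lambda/2$. Then $p_j\le\exp(-\lambda^2/8)$ and $v_j\ge c\exp(-\lambda^2/16)$. Again $p_j\le Cv_j/\lambda^2$.

\textbf{Case III:} $|m_j|\le\min\{\lambda/2,\exp(-\lambda^2/48)\}$. The Mills ratio bound gives $p_j\le p\exp(2\lambda|m_j|)\le p+Cp\lambda^{-4}\le p+Cv_j/\lambda^2$.

Summing over $j$ proves the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Arbitrary}]
Since $g(f)$ is deterministic, $\E\ip ze=\df$. Taking expectations in (\ref{pathwise}) gives (\ref{dfineq}), and Lemma \ref{DF} then gives (\ref{additive}).
\end{proof}

\begin{remark}
For $\lambda\ge\lambda_0$ we have $np\le1$, and the last term in (\ref{additive}) is harmless. The best tuning parameter is usually smaller than $\lambda_0$. There $\sigma^2np$ can have the same order as the risk, already for $A=I$. The next section removes this term.
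\end{remark}

\section{Dominance for All Tuning Parameters \label{s3}}

In this section the constants depend only on $\mu_0$.

\begin{theorem}\label{Main}
Assume that $\mu\le\mu_0<1$. Then for every $x\in\R^n$ and every $\lambda>0$,
$$
R^{DS}(\lambda)\ge\Big(1-C\frac{\sigma^2\phi}{\lambda^2}\Big)R^L(\lambda)+\frac12\,\E\|A(\hat x^{DS}-\hat x^L)\|_2^2 .
$$
\end{theorem}

\begin{corollary}\label{Best}
Assume that $\mu\le\mu_0<1$, $R^{DS}_*\le n\sigma^2\exp(-\Lambda)$ and $\phi\le c\Lambda$. Then
$$
R^L_*\le\Big(1+\frac{C\phi}{\Lambda}\Big)R^{DS}_* .
$$
In particular, $R^L_*\le(1+o(1))R^{DS}_*$ as $n\to\infty$ in each of the following cases:
\begin{itemize}
\item[(i)] $\mu_1(n-1)=O(1)$ and $R^{DS}_*=o(n\sigma^2)$;
\item[(ii)] $\mu_1(n-1)=o(\log n)$ and $R^{DS}_*\le\sigma^2n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.
\end{itemize}
\end{corollary}

The term $np$ in (\ref{additive}) counts the constraints which the noise alone violates. Both estimators must spend $\ell_1$ norm to repair them, but the choice $\zeta=0$ charges only the Lasso. We shall take for $\zeta$ a sum of spikes of height at most $\lambda$ on the violated constraints. The following lemma says that such a spike hardly moves the fit, for most positions of the spike.

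\begin{lemma}\label{Spike}
Let $\mu\le\mu_0<1$ and $\gamma=(1-\mu_0)/2$. For every $b'\in\R^m$,
$$
\sum_{j=1}^n\ \sup_{|t|\le\lambda}\|g(b'+tA_j)-g(b')\|_2^2\le4\gamma^{-4}\phi^2\|r(b')\|_2^2 .
$$
\end{lemma}

\begin{proof}
Put $q=r(b')$, $a_i=\ip{A_i}{q}$ and $J=\{i:|a_i|>\gamma\lambda\}$. Let $P$ be the orthogonal projection onto the span of the columns in $J$. We claim that for $|t|\le\lambda$,
\begin{align}\label{onespike}
\|g(b'+tA_j)-g(b')\|_2\le|a_j|+\gamma^{-1}\lambda\|PA_j\|_2 .
\end{align}
If $\|PA_j\|_2>\gamma$, this follows from the Lipschitz property of $g$.

Suppose $\|PA_j\|_2\le\gamma$, so that $j\notin J$. Let $t'=\sgn(t)(|t|-|a_j|)_+$ and $q'=q+t'(I-P)A_j$. Then $\ip{A_i}{q'}=a_i$ for $i\in J$, and $|\ip{A_j}{q'}|\le|a_j|+|t'|\le\lambda$. For all other $i$,
$$
|\ip{A_i}{q'}|\le\gamma\lambda+(\mu_0+\gamma)\lambda=\lambda .
$$
A Lasso solution for $b'$ is supported in $J$, so it still satisfies the optimality condition for the data $b'+t'(I-P)A_j$. These data lie within distance $|a_j|+\lambda\|PA_j\|_2$ of $b'+tA_j$, which proves (\ref{onespike}).

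Now square (\ref{onespike}) and sum, using $\sum_ja_j^2\le\phi\|q\|_2^2$ and
$$
\sum_j\|PA_j\|_2^2\le\phi|J|\le\phi^2\|q\|_2^2/(\gamma\lambda)^2 .
$$
This gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Write $R=R^L(\lambda)$. If $\lambda^2<\phi$, the theorem holds with $C=2$, because $\frac12\|d\|_2^2\le\Ls^L+\Ls^{DS}$. If $\lambda^2\ge\phi$ and $np\le\phi R/\lambda^2$, it follows from (\ref{additive}). So we may assume
\begin{align}\label{reduction}
1\le\phi\le\lambda^2,\qquad\phi R\le\lambda^2np .
\end{align}
Lemma \ref{DF} then gives $\df\le Cnp$. Since $r(f)=e-\Delta^L$ and $\E\|e\|_2^2\le\df$, we obtain
\begin{align}\label{rho}
\|r(f)\|_2^2\le2R+2\,\df\le C\lambda^2np .
\end{align}

We record a bound for pairs. Let $X,Y$ be jointly standard normal with correlation at most $\mu_0$ in absolute value. If $|X|,|Y|>\lambda$, then $|X+Y|$ or $|X-Y|$ exceeds $2\lambda$. Therefore
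\begin{align}\label{pair}
\Prob(|X|>\lambda,\ |Y|>\lambda)\le\varpi:=2\exp\big(-\lambda^2/(1+\mu_0)\big).
\end{align}
In particular $p^2\le\varpi$. As $\mu_0<1$, we also have $\varpi\le Cp\exp(-c\lambda^2)$.

\medskip
\textbf{Step 1: a pathwise inequality.} Define
$$
\psi(t)=\sgn(t)\min\{\lambda,\ \lambda^6(|t|-\lambda)_+\},
$$
and write $\psi$ also for the vector $(\psi(\xi_j))_j$. Apply Lemma \ref{Key} with $\zeta=A\psi$, and put
$$
\Delta'=g(f+A\psi)-f=A\psi-q,\qquad w=\psi+y,\qquad h=v-Ay .
$$
Then $v=\Delta^L-\Delta'$ and $\Delta^L=h+Aw-q$. The vectors $w$ and $y$ have the same signs, so (\ref{feasible}) gives $\ip{Aw}{\Delta^{DS}}\ge\ip wy$. With Lemma \ref{Key} this yields
$$
\ip{\Delta^L}{d}\ge\ip hd+\ip wy-\ip{Aw}{\Delta^L}-\ip zv+\ip{A\psi}{v}+\|v\|_2^2 .
$$
Substitute $\|v\|_2^2=\|h\|_2^2+2\ip{Ay}{v}-\|Ay\|_2^2$, and note that
$$
\ip{A(\psi+2y)}{v}-\ip{Aw}{\Delta^L}=\ip{Ay}{\Delta^L}-\ip{A(\psi+2y)}{\Delta'} .
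$$
By (\ref{feasible}), $\ip{Ay}{\Delta^L}\ge\|y\|_2^2$. Also $\ip hd+\|h\|_2^2\ge-\frac14\|d\|_2^2$. Since $\Ls^{DS}-\Ls^L=\|d\|_2^2+2\ip{\Delta^L}{d}$, we arrive at
\begin{align}\label{master}
\Ls^{DS}\ge\Ls^L+\tfrac12\|d\|_2^2-2(T_1+T_2+T_3),
\end{align}
where
$$
T_1=\ip zv-\ip wy,\qquad T_2=\|Ay\|_2^2-\|y\|_2^2,\qquad T_3=\ip{\psi+2y}{A^*\Delta'} .
$$
It remains to prove $\E T_i\le C\phi R/\lambda^2$ for $i=1,2,3$. By Lemma \ref{DF}, any error of size $Cnp\lambda^{-4}$ is acceptable.

\medskip
\textbf{Step 2: estimate of $T_1$.} We first show that $\E\ip{z}{\Delta'}\ge0$. Let $\tilde g$ be the convolution of $g$ with a smooth probability density of small support. Its derivative is symmetric and positive semidefinite. Since $\psi'\ge0$, Gaussian integration by parts gives
$$
\E\ip{z}{\tilde g(f+A\psi)}=\E\operatorname{tr}\big[D\tilde g(f+A\psi)\,A\operatorname{diag}(\psi'(\xi_j))A^*\big]\ge0 .
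$$
Such functions $\tilde g$ approximate $g$ uniformly, so the claim follows. Hence $\E\ip zv\le\df$.

Integration by parts also gives $p=\E\xi_jy_j=\E(\lambda|y_j|+y_j^2)$. Moreover,
$$
\lambda|y_j|-\psi(\xi_j)y_j=|y_j|(\lambda-\lambda^6|y_j|)_+\le\lambda^{-4}\,\one_{\{|\xi_j|>\lambda\}} .
$$
Thus $\E\ip wy\ge np-np\lambda^{-4}$. By Lemma \ref{DF},
$$
\E T_1\le\df-np+np\lambda^{-4}\le C\phi R/\lambda^2 .
$$

\medskip
\textbf{Step 3: estimate of $T_2$.} Let $G_{ij}=\ip{A_i}{A_j}$, so that $\sum_iG_{ij}^2\le\phi$. As a function of the correlation $G_{ij}$, the expectation $\E y_iy_j$ vanishes at zero. By Gaussian interpolation, its derivative is the probability in (\ref{pair}). Hence $|\E y_iy_j|\le\varpi|G_{ij}|$ for $i\ne j$, and
$$
\E T_2=\sum_{i\ne j}G_{ij}\E y_iy_j\le n\phi\varpi\le Cnp\lambda^{-4}.
$$

\medskip
\textbf{Step 4: estimate of $T_3$.} Since $\E y_j^2\le p$, we have $\E\|\psi+2y\|_2^2\le C\lambda^2np$. By the Cauchy--Schwarz inequality it suffices to prove
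\begin{align}\label{goal}
\Sigma:=\sum_j\E\big[\one_{\{|\xi_j|>\lambda\}}\ip{A_j}{\Delta'}^2\big]\le C\lambda^{18}n\varpi ,
\end{align}
for then $\E T_3\le C\lambda^{10}n\sqrt{p\varpi}\le Cnp\lambda^{-4}$.

We resample the noise in one direction. Let $\eta$ be a standard normal variable independent of $z$, and put
$$
z^j=z+(\eta-\xi_j)A_j,\qquad\xi^j=A^*z^j .
$$
The vector $z^j$ has the same law as $z$, and $\xi^j_j=\eta$. Regarding $\Delta'$ as a function of the noise, we get
$$
\Sigma=\sum_j\E\big[\one_{\{|\eta|>\lambda\}}\ip{A_j}{\Delta'(z^j)}^2\big].
$$
Define $\delta^j\in\R^n$ by $\delta^j_j=-\psi(\xi_j)$ and $\delta^j_i=\psi(\xi^j_i)-\psi(\xi_i)$ for $i\ne j$. Then $A\psi(\xi^j)=A\psi+\psi(\eta)A_j+A\delta^j$. Since $|\psi(\eta)|\le\lambda$,
$$
|\ip{A_j}{\Delta'(z^j)}|\le U_j+\sqrt\phi\,\|\delta^j\|_2,
$$
where
$$
U_j=|\ip{A_j}{\Delta'}|+\sup_{|t|\le\lambda}\|g(f+A\psi+tA_j)-g(f+A\psi)\|_2 .
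$$

The variables $U_j$ do not depend on $\eta$. Both $\|\Delta'\|_2$ and $\|q\|_2$ are at most $\|r(f)\|_2+\|A\psi\|_2$, and $\E\|A\psi\|_2^2\le\phi\lambda^2np$. So (\ref{reduction}), (\ref{rho}) and Lemma \ref{Spike} give $\sum_j\E U_j^2\le C\lambda^8np$. These terms contribute at most $C\lambda^8np^2\le C\lambda^8n\varpi$ to $\Sigma$.

For $i\ne j$ we have $|\delta^j_i|\le\lambda^6|G_{ij}|\,|\eta-\xi_j|$, and $\one_{\{|\eta|>\lambda\}}\delta^j_i$ vanishes outside the event
$$
E_{ij}=\{|\eta|>\lambda,\ \max(|\xi_i|,|\xi^j_i|)>\lambda\}.
$$
The correlations of $\eta$ with $\xi_i$ and $\xi^j_i$ are $0$ and $G_{ij}$, so $\Prob(E_{ij})\le2\varpi$ by (\ref{pair}). Splitting at $|\eta-\xi_j|=4\lambda$ gives $\E[(\eta-\xi_j)^2\one_{E_{ij}}]\le C\lambda^2\varpi$. Therefore
$$
\phi\,\E\big[\one_{\{|\eta|>\lambda\}}\|\delta^j\|_2^2\big]\le\phi\lambda^2p^2+C\phi^2\lambda^{14}\varpi\le C\lambda^{18}\varpi .
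$$
This proves (\ref{goal}). Taking expectations in (\ref{master}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Best}]
Let $\lambda$ satisfy $R^{DS}(\lambda)\le2n\exp(-\Lambda)$. By (\ref{feasible}),
$$
\phi R^{DS}(\lambda)\ge n\,\E y_1^2\ge2n\bar\Phi(\lambda+1)\ge C^{-1}n\exp(-\lambda^2).
$$
Thus $\lambda^2\ge\Lambda-\log(2C\phi)\ge\Lambda/2$, provided that the constant $c$ in $1\le\phi\le c\Lambda$ is small. Theorem \ref{Main} now gives $R^L(\lambda)\le(1+C\phi/\Lambda)R^{DS}(\lambda)$. Take the infimum over such $\lambda$. Cases (i) and (ii) follow from (\ref{Gersh}).
\end{proof}

\begin{remark}
The hypotheses allow the cumulative coherence to be much larger than one, and a few columns to be linearly dependent. For example, $\phi=O(1)$ for the Dirac--Hadamard matrix and for the decaying atoms of \cite{T2004,LC2018} with any fixed decay rate below one. The last term in Theorem \ref{Main} shows that any substantial difference between the two fits is a loss for the Dantzig selector.
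\end{remark}

\section{Prediction Loss for Highly Redundant Matrices \label{s4}}

Since $\phi\ge n/m$, the results above are most useful for moderate redundancy. For the tuning parameter $2\lambda_0$ of \cite{LC2018}, and for larger ones, we can replace $\phi$ by $\phi(t)\le1+\mu_1(t-1)$. No condition on $\mu$ is needed.

\begin{theorem}\label{Local}
Let $A$ and $x$ be arbitrary, and let $\lambda\ge2\lambda_0$, $1\le t\le n$ and $\theta>0$. With probability at least $1-2/\sqrt{\pi\log n}-\exp(-\theta)$ the following holds. If $t=n$ or $\Ls^{DS}<t\lambda^2/(64\phi(t))$, then
$$
\Ls^L+\frac12\|A(\hat x^{DS}-\hat x^L)\|_2^2\le\Big(1+\frac{36\,\phi(t)}{\log n}\Big)\Ls^{DS}+9\theta\sigma^2 .
$$
\end{theorem}

We first bound the noiseless Lasso residual by the loss of the Dantzig selector.

\begin{lemma}\label{Noiseless}
If $\|\xi\|_\infty\le\lambda/2$, then $\|r(f)\|_2\le2\|\Delta^{DS}\|_2$.
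\end{lemma}

\begin{proof}
Let $x'$ solve the Lasso with data $f$ and parameter $\lambda/2$, and let $\rho'=f-Ax'$. Then $x'$ is feasible for (\ref{DS}), so
$$
\ip{\rho'}{A\hat x^{DS}}\le\tfrac\lambda2\|x'\|_1=\ip{\rho'}{f-\rho'}.
$$
Hence $\|\rho'\|_2\le\|\Delta^{DS}\|_2$. With $\rho=r(f)$, (\ref{support}) at the two parameters gives $\ip{f-\rho}{2\rho'-\rho}\le0$ and $\ip{f-\rho'}{\rho-2\rho'}\le0$. Adding them, we get $\ip{\rho-\rho'}{\rho-2\rho'}\le0$. So $\rho$ lies in the ball with diameter $[\rho',2\rho']$, and $\|\rho\|_2\le2\|\rho'\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Local}]
We split the noise as in \cite{DHL2017,G2018}. The set $J=\{j:|\ip{A_j}{r(f)}|>\lambda/4\}$ is deterministic. Let $P$ be the orthogonal projection onto the span of its columns, and let $\nu=\|Pz\|_2$. By a union bound and Gaussian concentration, with the stated probability,
$$
\|\xi\|_\infty\le\lambda/2,\qquad\|A^*(I-P)z\|_\infty\le\lambda/2,\qquad\nu^2\le2|J|+4\theta .
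$$
By Lemma \ref{Noiseless}, $\min\{|J|,t\}\lambda^2/16\le\phi(t)\|r(f)\|_2^2\le4\phi(t)\Ls^{DS}$. Under either hypothesis this gives $|J|\le64\phi(t)\Ls^{DS}/\lambda^2$.

Lemma \ref{Key} with $\zeta=0$ yields
$$
\tfrac34\lambda\|\hat x^L_{J^c}\|_1\le\lambda\|\hat x^L\|_1-\ip{r(f)}{A\hat x^L}\le\ip ze-\|e\|_2^2 .
$$
Since $Pg(f)=g(f)$, we obtain
$$
\ip ze\le\nu\|e\|_2+\tfrac\lambda2\|\hat x^L_{J^c}\|_1\le\nu\|e\|_2+\tfrac23\big(\ip ze-\|e\|_2^2\big).
$$
Thus $\ip ze\le3\nu\|e\|_2-2\|e\|_2^2\le\frac98\nu^2$. Substituting into (\ref{pathwise}) and using $\lambda^2\ge8\log n$ finishes the proof.
\end{proof}

\section{Two Examples of Measurement Matrices \label{s5}}

Each example is the direct sum of a special block, which carries the signal, and an identity block. Both estimators split over the blocks, and both are soft thresholding on the identity block. A nonzero solution of (\ref{Lasso}) or (\ref{DS}) makes some constraint in (\ref{DS}) tight. So for both estimators,
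\begin{align}\label{large}
\|\Delta\|_2\ge\min\{\|f\|_2,\ \lambda-\|z\|_2\}.
\end{align}
In this section $n$ is sufficiently large and the constants are absolute.

\subsection{Sharpness of the Order $\log n$}

\begin{theorem}\label{DSwins}
Let $N$ be an integer with $C\log\log n\le N\le n/4$. There are a matrix with $\mu\le3/4$ and $\mu_1(n-1)\le2N+3$, and a $3$-sparse signal, such that
$$
R^{DS}_*\le C\sigma^2\log n,\qquad R^L_*\ge R^{DS}_*+\frac{N\sigma^2}{2}\ge\Big(1+\frac{cN}{\log n}\Big)R^{DS}_* .
$$
\end{theorem}

\begin{proof}
Let $0<\delta\le\delta_0$, where $\delta_0$ is a small constant, and put $u=(1,1,-\delta)$ and $u'=(1,1,-2\delta)$. Take $A_1=(1,0,0)$, $A_2=(0,1,0)$ and unit vectors
$$
A_3=(\alpha,\alpha,\beta),\qquad A_4=(\alpha',\alpha',-\beta'),\qquad\ip{A_3}{u}=\ip{A_4}{u'}=1,
$$
with $\beta,\beta'>0$. As $\delta\to0$, we have $\alpha,\alpha'\to1/2$ and $\beta,\beta'\to1/\sqrt2$. Moreover $\ip{A_4}{u}=1-\beta'\delta$, $\ip{A_3}{u'}=1-\beta\delta$, and
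\begin{align}\label{cone}
u=w_1A_1+w_2A_2+w_4A_4\qquad\text{with }w_1,w_2,w_4>0 .
\end{align}

Extend these vectors by zeros to $\R^{3+N}$, with standard basis $(\mathrm e_i)$. Let $\bar A=(A_1+A_2+A_3)/3$, and add the $2N$ unit columns
\begin{align}\label{decoy}
(1-n^{-4})\bar A\pm\gamma\,\mathrm e_{3+j},\qquad1\le j\le N .
\end{align}
Both $\gamma$ and the coherence are close to $2/3$. Append an identity block of order $n'=n-2N-4$, and let $f=n^5(A_1+A_2+A_3)$. Note that $|\ip{A_j}{u}|\le1$ for all $j$, with equality only for $j=1,2,3$. Define
$$
F(\lambda)=2\lambda^2+n'\,\E(|\xi_1|-\lambda)_+^2 .
$$
Its second term is the risk on the identity block. Let $F_*=F(\lambda_*)$ be its minimum, so that $F_*\le F(\lambda_0)\le4\log n+1$. In the next two paragraphs, vectors are restricted to the first block.

\emph{The Lasso.} Let $\lambda\le n$ and $\epsilon=\sum_{i\le3}(\lambda-\ip{A_i}{r(b)})$, a sum of nonnegative terms. By (\ref{support}) and $r(b)=z-\Delta^L$,
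$$
n^5\epsilon=\ip{\lambda u-r(b)}{f}\le\ip{r(b)-\lambda u}{\Delta^L}\le\tfrac14\|z-\lambda u\|_2^2 .
$$
So $\E\epsilon^2=O(n^{-6})$. The first three coordinates of $r(b)-\lambda u$ are $O(\epsilon)$. The constraints for the columns (\ref{decoy}) force each other coordinate to be $O(\epsilon+n^{-3})$. Hence $\E\|r(b)-\lambda u\|_2^2=O(n^{-5})$, and the risk on this block is at least
$$
\E\|z-\lambda u\|_2^2-o(1)\ge N+2\lambda^2 .
$$
Using (\ref{large}) for $\lambda>n$, we conclude that $R^L_*\ge F_*+N$.

\emph{The Dantzig selector.} Let $\ell=\log(N\log n)$ and let $C_1$ be a large constant. Choose
$$
\lambda=\max\{\lambda_*,\ C_1\sqrt\ell/\delta_0\},\qquad\delta=C_1\sqrt\ell/\lambda .
$$
By (\ref{cone}), every feasible $v$ satisfies
$$
\|v\|_1\ge\ip{u}{Av}\ge\ip ub-\lambda(w_1+w_2+w_4).
$$
Equality holds exactly when $v$ is nonnegative, is supported in $\{1,2,3\}$, and the first three coordinates of $b-Av$ are $\lambda u'$. Consider the event that $|z_i|\le n$ for $i\le3$ and $|z_{3+j}|\le\delta\lambda/5$ for $j\le N$. On this event such a $v$ exists, and it is feasible because $\ip{\bar A}{u'}=1-\beta\delta/3$. It is therefore the unique solution, and the event contributes at most $3+\lambda^2(2+4\delta^2)$ to the risk. The complement has probability at most $3N\exp(-C_1^2\ell/50)$. Every feasible residual has coordinates $O(\lambda)$, so the loss never exceeds $2\|z\|_2^2+CN\lambda^2$. For large $C_1$, the Cauchy--Schwarz inequality bounds the contribution of the complement by $1$.

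Thus $R^{DS}_*\le F(\lambda)+C\ell\le F_*+C'\ell$. Our assumption on $N$ gives $C'\ell\le N/2$, and the theorem follows.
\end{proof}

\begin{remark}
In this example $\phi\le2N+4$, and one can take $\Lambda\sim\log n$. So the error term $\phi/\Lambda$ in Corollary \ref{Best} has the right order, and $o(\log n)$ in case (ii) cannot be replaced by any fixed multiple of $\log n$. For $N=\lfloor n/4\rfloor$, the best Lasso has risk of order $n\sigma^2$, against $O(\sigma^2\log n)$ for the Dantzig selector.
\end{remark}

\subsection{Failure of the Reverse Inequality}

If $(2s-1)\mu\le1-\varepsilon$, the Dantzig selector recovers $s$-sparse signals stably \cite{CWX2010}. Its prediction loss is then small as well. Indeed, when $\|\xi\|_\infty\le\lambda$, the error $h=\hat x^{DS}-x$ obeys $\|h\|_1\le2s\|h\|_\infty$ and $\|h\|_\infty\le2\lambda+(2s-1)\mu\|h\|_\infty$, so $\Ls^{DS}\le2\lambda\|h\|_1\le8s\lambda^2/\varepsilon$. Just beyond this level the two estimators can separate completely.

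\begin{theorem}\label{DSfails}
Let $\varepsilon>0$ and $2\le s\le n/4$. There is a matrix with $\mu\le(1+\varepsilon)/(2s-1)$ and $\mu_1(n-1)\le1+\varepsilon$ such that
\begin{itemize}
\item[(i)] $R^L(\lambda_0)\le14\sigma^2s\log n$ for every $s$-sparse signal;
\item[(ii)] for some $s$-sparse signal, $\inf_{\lambda>0}\Ls^{DS}\ge c\,n\sigma^2$ with probability tending to one.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\kappa=\min\{\varepsilon/2,n^{-2}\}$, and divide $2s$ indices into two classes of size $s$. Let $G$ have unit diagonal. Its other entries are
$$
-\frac{1+\kappa s/(s-1)}{2s-1},\qquad-\frac{1-2\kappa s/(s-1)}{2s-1},\qquad-\frac1{2s-1}
$$
within the first class, within the second class, and between the classes, respectively. On vectors with zero sum in each class, the eigenvalues of $G$ exceed $1$. Write $[a,a']$ for the vector equal to $a$ on the first class and $a'$ on the second. With $\omega=s/(2s-1)$,
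$$
G[a,a']=\omega\,[(1-\kappa)a-a',\ (1+2\kappa)a'-a].
$$
It follows that $G\succeq(\kappa/5)I$. For $\varsigma=[1,-1]$ and $\one=[1,1]$,
\begin{align}\label{inverse}
w:=G^{-1}\varsigma=\frac{[2,1]}{\omega(1-2\kappa)},\qquad G^{-1}\one=\frac{[2+2\kappa,\ 2-\kappa]}{\omega\kappa(1-2\kappa)} .
\end{align}
Take $A=G^{1/2}\oplus I_{n-2s}$, and let $z'$ be the noise on the first block. The coherence bounds are immediate.

(i) At most $s$ signs of $x$ are prescribed on the first block, so they extend to $\tau\in\{\pm1\}^{2s}$ with zero sum. The class means of $\tau$ form a vector $a\varsigma$ with $|a|\le1$. By (\ref{inverse}), $\ip{\tau}{G^{-1}\tau}\le3s+2s$. Apply (\ref{prox}) with $v=x$ and $q=\lambda G^{-1/2}\tau$ on this block, and add the risk of soft thresholding on the other. For $\lambda\ge\lambda_0$ we get
$$
R^L(\lambda)\le2s+5s\lambda^2+s(1+\lambda^2)+np\le7s\lambda^2 .
$$

(ii) Let $x=[n^2/\kappa,0]$ on the first block and zero elsewhere. We may assume $\|z\|_2\le2\sqrt n$. The range $\lambda>n$ is settled by (\ref{large}). For $\lambda<1$, the identity block contributes at least $\sum_{j>2s}(|z_j|-1)_+^2$, which exceeds $cn$ with probability tending to one.

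Let $1\le\lambda\le n$ and work on the first block. Since $w$ has positive entries, every feasible $v$ satisfies
$$
\|v\|_1\ge\ip\varsigma v=\ip{w}{Gv}\ge\ip{w}{A^*b-\lambda\one}.
$$
The last step is an equality only for $v=x+G^{-1/2}z'-\lambda G^{-1}\one$. The entries of $G^{-1}\one$ lie in $[2/\kappa,5/\kappa]$, and $\|G^{-1/2}z'\|_2<2/\kappa$. So this $v$ has signs $\varsigma$, and it is the unique solution. Therefore
\begin{align}\label{blowup}
\|\Delta^{DS}\|_2\ge\|z'-\lambda G^{-1/2}\one\|_2\ge2\lambda\sqrt{s/\kappa}-2\sqrt n\ge\lambda\sqrt{s/\kappa}\ge n .
\end{align}
This finishes the proof.
\end{proof}

\begin{remark}
For $\lambda=2\lambda_0$ and $\mu_1(s-1)$ bounded away from one, \cite[Theorem 3.1]{LC2018} asserts that with high probability
$$
|\Ls^{DS}-\Ls^L|\le Cs\lambda^2+4\|\hat x^L_{-\max(s)}\|_1^2/s,
$$
where the subscript removes the $s$ largest entries. Our example has $\mu_1(s-1)\le\frac12+\kappa$ and violates this bound. To see it, take $\sigma=1$ and apply (\ref{prox}) on the first block with $v=x-\lambda w$ and $q=\lambda G^{-1/2}\varsigma$. This gives $\|\hat x^L-x\|_2^2\le C(s\lambda^2+\|z'\|_2^2/\kappa)$ there, while $\hat x^L$ vanishes on the identity block with high probability. So the right side is $o(s\lambda^2/\kappa)$ in probability, whereas the left side is at least $(1-o(1))s\lambda^2/\kappa$ by (\ref{blowup}). The proof in \cite{LC2018} replaces $\|Ah_{\max(s)}\|_2$ by $\|Ah\|_2$, which can be much smaller. Theorem \ref{Local} is a valid one-sided substitute.
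\end{remark}

\section{Relationship to Restricted Eigenvalue Condition \label{s6}}

Recall from \cite{BRT2009} that $K(s,\tau)$ is the largest number $K$ such that $\|Ah\|_2\ge K\|h_S\|_2$ whenever $|S|\le s$ and $\|h_{S^c}\|_1\le\tau\|h_S\|_1$. That paper bounds $\Ls^{DS}$ by a multiple of $\sigma^2s\log n/K(s,1)^2$, but needs $K(s,3)>0$ for the Lasso. This apparent advantage of the Dantzig selector disappears when the Lasso is tuned to the signal, whatever the cumulative coherence.

\begin{theorem}\label{RE}
Let $K=K(s,1)>0$, and let $x\ne0$ have support $S$ with $|S|\le s$. Let $P_S$ be the orthogonal projection onto the span of the columns in $S$. There is a deterministic $\lambda$, depending on $A$, $\sigma$ and $\sgn(x)$, such that with probability at least $1-1/\sqrt{\pi\log n}$,
$$
\|A(\hat x^L-x)\|_2\le\|P_Sz\|_2+\sigma\sqrt{2s\log n}/K .
$$
\end{theorem}

\begin{proof}
We use a standard separation argument. The polyhedron
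$$
\{Ah:\ \ip{\sgn(x)}{h}=1,\ \|h_{S^c}\|_1\le1\}
$$
has distance at least $\beta=K/\sqrt s$ from the origin. So some unit vector $u$ has inner product at least $\beta$ with all its points. This forces $(A^*u)_S=\theta\,\sgn(x)$ for some $\theta$, and $\|(A^*u)_{S^c}\|_\infty\le\theta-\beta$. Put
$$
\lambda=\theta\lambda_0/\beta,\qquad q=(\lambda_0/\beta)u+(I-P_S)z .
$$
With the stated probability, $\|A^*(I-P_S)z\|_\infty\le\lambda_0$, and then $A^*q\in\lambda\,\partial\|x\|_1$. Apply (\ref{prox}) with $v=x$.
\end{proof}

\section{Conclusions and Discussion \label{s7}}

The comparison of the two prediction risks has two thresholds. The Dantzig selector can already fail, while the Lasso keeps the rate $\sigma^2s\log n$, when the cumulative coherence passes $1$ (Theorem \ref{DSfails}). The best tuned Lasso keeps up with the best tuned Dantzig selector, for every signal covered by Corollary \ref{Best}, until the cumulative coherence reaches the order $\log n$. At that order its dominance ends (Theorem \ref{DSwins}). This gives a general explanation for the prediction side of the comparison raised in \cite{EHT2007}.

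Our positive results concern prediction loss, Gaussian noise and deterministic tuning parameters. They do not compare the errors $\|\hat x-x\|_2$. The assumption $\mu\le\mu_0<1$ is used only to remove the term $2\sigma^2np$ from (\ref{additive}), and we do not know whether Theorem \ref{Main} holds without it.

\end{document}
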